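# Secret Sharing with Revocable Access Structures: The Capacity Region for Scalar Gaussian and Related Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Chou studied secret sharing from correlated randomness and public communication when the access structure can only grow. We ask what is achievable when authorization can also be withdrawn, while all earlier messages remain public. For a dealer with private randomness, we determine the exact region of secret rates and message rates, over any number of time steps, in two settings. In the first, the access structures are arbitrary and the source has a single-crossing property, which we verify for Gaussian sources with a scalar dealer observation, for erasure sources, and for a uniform bit in Gaussian noise. In the second, the access structures are threshold structures and the participants hold independent private keys of equal rate. In both settings, if message rates are unconstrained, a water-filling rule that knows nothing of the future meets, to any accuracy, every sequence of rate demands that a dealer with full foresight can meet. If message rates are constrained, foresight can be worth a factor $L-1$ for $L$ participants, even when the access structure only grows.

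## I. Introduction

In secret sharing [1], a dealer enables certain groups of participants to reconstruct a secret and keeps other groups ignorant of it. The private channels of the classical model can be replaced by correlated observations and a public channel [2], [3]. For a fixed access structure and a Gaussian source with a scalar dealer observation, the optimal trade-off between secret rate and message rate was found in [4], building on [5]. Miller and Chou [6] let the authorized family grow over time, and called the resulting sequence an Additive Access Structure (AAS). For threshold structures and independent private keys of equal length, their dealer attains the fixed-structure capacity at every step without knowing the future.

In this paper, we ask what happens when a group can also lose its authorization. The strategy of [6] cannot accommodate this. It lets every authorized group reconstruct the dealer's entire observation, after which no secret can be hidden from that group. The dealer must therefore ration what it reveals, and the rates at different times become coupled.

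For example, suppose that four participants each share an independent key of unit rate with the dealer. If the reconstruction threshold runs through $4,3,2,1$, rate $1$ is available at every step [6]. If it runs through $2,4,1,3$, the dealer can use half of each key for the thresholds $2,1$ and the other half for $4,3$, which gives rate $1/2$. We show that this is optimal. For any sequence of such thresholds, the best common rate is the reciprocal of the length of the longest strictly increasing subsequence.

This is a special case of our main result, which gives the full region of secret and message rates. It holds for arbitrary access structures with single-crossing sources, and for threshold structures, possibly with gaps, with independent keys of equal rate. The effect of all past messages is captured by a monotone staircase, and each new secret fills part of the staircase up to some height. With unconstrained message rates, the lowest height that meets the current demand is optimal for every possible future. In this sense the observation of [6] that foresight is useless survives revocation, although it fails under message-rate constraints. We also find the secret rate region for shrinking access structures and every finite source whose groups are ordered by degradation.

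Updates by public broadcast have been studied for shares that the dealer designs, including disenrollment [7], activation of access structures [8], and changes of threshold parameters [9]. Without broadcasts, secrets with distinct thresholds are known to require shares as long as their total length; see [10] and its references. The closest result for noisy resources is [11], where secrets with increasing thresholds are sent in one transmission over a broadcast channel.

Our strategy combines the incremental binning of [6] with layered descriptions, as in the side-information scalable source codes of Tian and Diggavi [12], and we analyze it by the method of [13]. Our converse rests on an inequality in the spirit of Mrs. Gerber's lemma [14]. For private keys this is Han's inequality [15], and for Gaussian sources it follows from the single-crossing property of Guo, Wu, Shamai, and Verdú [16].

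Section II describes the model and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes.

## II. Problem Statement

Notation: $[a:b]$ is the set of integers from $a$ to $b$, and $x^+\triangleq\max(x,0)$. Empty sums and empty maxima equal $0$. Logarithms are in base $2$. The participants are $\mathcal L\triangleq[1:L]$, and $X_{\mathcal B}\triangleq(X_l)_{l\in\mathcal B}$.

**Definition 1.** A Revocable Access Structure (RAS) is any sequence $(\mathbb A_t,\mathbb U_t)_{t\in[1:T]}$ of pairs of disjoint nonempty families of subsets of $\mathcal L$. These are the authorized and unauthorized groups at time $t$. It is a *threshold* RAS if $\mathbb A_t=\{\mathcal A:|\mathcal A|\ge u_t\}$ and $\mathbb U_t=\{\mathcal U:|\mathcal U|\le v_t\}$, with $0\le v_t<u_t\le L$.

**Definition 2.** Consider $n$ independent copies of a source $(Y,X_{\mathcal L})$. The dealer observes $Y^n$ and participant $l$ observes $X_l^n$. At each time $t$, a *strategy* uses $Y^n$ and the dealer's private randomness to produce a secret $S_t$ and a public message $M_t$, in finite sets $\mathcal S_t$ and $\mathcal M_t$. Each $\mathcal A\in\mathbb A_t$ then forms an estimate $\hat S_t(\mathcal A)$ from $(X^n_{\mathcal A},M^t)$.

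Unless stated otherwise, a strategy may depend on the whole RAS. The dealer of [6] is deterministic; see Remark 1.

**Definition 3.** A tuple $(R_t,R'_t)_{t\in[1:T]}$ is *achievable* if some sequence of strategies satisfies, for every $t$, $\frac1n\log|\mathcal S_t|\to R_t$, $\limsup\frac1n\log|\mathcal M_t|\le R'_t$, and

$$\max_{\mathcal A\in\mathbb A_t}\mathbb P[\hat S_t(\mathcal A)\ne S_t]\to0,\qquad \max_{\mathcal U\in\mathbb U_t}I(S_t;M^t,X^n_{\mathcal U})\to0,\qquad \log|\mathcal S_t|-H(S_t)\to0 .$$

The *capacity region* $\mathcal C$ is the closure of the set of achievable tuples. The closure of its projection onto the secret rates is $\mathcal C_\infty$.

As in [6], secrecy at time $t$ concerns the current secret, and secrets at different times may be dependent.

**Definition 4.** A source is *ordered* if there are random variables $Z_0,\dots,Z_K$, jointly distributed with $Y$, and a *level map* $\ell:2^{\mathcal L}\to[0:K]$ such that:

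1. $Z_0$ is constant and each $Z_{k-1}$ is a function of $Z_k$;
2. for every group $\mathcal B$, each of the channels $Y\to X_{\mathcal B}$ and $Y\to Z_{\ell(\mathcal B)}$ is a degraded version of the other.

We put $Z_{K+1}\triangleq(Z_K,Y)$. An *auxiliary* is a random variable $V$ generated from $Y$ by a channel, and we write

$$\Psi_k(V)\triangleq I(V;Z_k|Z_{k-1}),\qquad k\in[1:K+1].$$

For instance, if the $X_l$ are conditionally i.i.d. given $Y$, the source is ordered with $\ell(\mathcal B)=|\mathcal B|$.

**Definition 5.** An ordered source is *single-crossing* if there are auxiliaries $(V_h)_{0\le h\le1}$, with $V_0$ independent of $Y$, $V_1=Y$, and $V_h$ a degraded version of $V_{h'}$ for $h<h'$, such that the functions $\psi_k(h)\triangleq\Psi_k(V_h)$ satisfy the following.

1. $\psi_1,\dots,\psi_K$ are finite, continuous, and strictly increasing. The function $\psi_{K+1}:[0,1]\to[0,\infty]$ is continuous, and either strictly increasing or identically zero.
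2. For every auxiliary $V$, every $k\in[1:K]$, and every $h$,

$$\Psi_k(V)=\psi_k(h)\ \Longrightarrow\ \Psi_{k+1}(V)\ge\psi_{k+1}(h).\tag{1}$$

**Definition 6.** In the *key source*, $X_1,\dots,X_L$ are i.i.d. on a finite alphabet with entropy $H(X)>0$, and $Y=X_{\mathcal L}$. Here we put $K\triangleq L$, $\ell(\mathcal B)\triangleq|\mathcal B|$, $\psi_k(h)\triangleq hH(X)$ for $k\le L$, and $\psi_{L+1}\triangleq0$. The variable $V_h$ equals $Y$ with probability $h$ and is erased otherwise.

The key source is not ordered for $L\ge2$, so it is treated as a separate case.

## III. Results

We first identify three families of single-crossing sources. In (a) and (b), the distinct values of $p_{\mathcal B}$ are $0=p_0<\dots<p_K$, the levels are defined by $p_{\mathcal B}=p_{\ell(\mathcal B)}$, and $p_{K+1}\triangleq1$.

**Proposition 1.** The following sources are single-crossing.

(a) $(Y,X_{\mathcal L})$ is Gaussian with nonsingular covariance and $Y$ is scalar. Here $p_{\mathcal B}=1-\mathrm{Var}(Y|X_{\mathcal B})/\mathrm{Var}(Y)$ and

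$$\psi_k(h)=\frac12\log\frac{1-hp_{k-1}}{1-hp_k}.$$

(b) $Y$ is finite-valued and nonconstant, and each $X_l$ is $Y$ or an erasure. The erasure pattern is independent of $Y$ and has any joint law. Here $p_{\mathcal B}$ is the probability that some member of $\mathcal B$ sees $Y$, and $\psi_k(h)=(p_k-p_{k-1})H(Y)h$.

(c) $Y$ is uniform on $\{-1,1\}$ and $X_{\mathcal L}=\mathbf aY+N$, where $\mathbf a\in\mathbb R^L$ and $N$ is an independent nonsingular Gaussian vector. Here $\psi_k$ is given by (14).

*Proof:* See the appendix. ∎

Given a level map and a RAS, define

$$u_t\triangleq\min_{\mathcal A\in\mathbb A_t}\ell(\mathcal A),\qquad v_t\triangleq\max_{\mathcal U\in\mathbb U_t}\ell(\mathcal U).$$

For the key source and a threshold RAS, these are the two thresholds. A *staircase* is an array $g_t(k)$, $t\in[0:T]$, $k\in[1:K+1]$, that is nondecreasing in both indices and has $g_0\equiv0$. For functions $f=(f_1,\dots,f_{K+1})$, let

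$$\rho_t(f,g)\triangleq\sum_{k=v_t+1}^{u_t}\big[f_k(g_t(u_t+1))-f_k(g_t(k))\big],$$

$$\rho'_t(f,g)\triangleq\sum_{k=1}^{K+1}\big[f_k(g_t(k))-f_k(g_{t-1}(k))\big].$$

Finite-valued auxiliaries $Q_1,\dots,Q_m$ are *nested* if each $Q_{j-1}$ is a function of $Q_j$, where $Q_0$ is constant.

**Theorem 1 (Achievability).** Fix a source, a map $\ell:2^{\mathcal L}\to[0:K]$, and nested auxiliaries $Q_1,\dots,Q_m$. Suppose there are numbers $\varphi_k(j)$, nondecreasing in $j$ with $\varphi_k(0)=0$, such that for all $j$ and $\mathcal B$,

$$I(Q_j;X_{\mathcal B})=\sum_{k=1}^{\ell(\mathcal B)}\varphi_k(j),\qquad I(Q_j;Y)=\sum_{k=1}^{K+1}\varphi_k(j).\tag{2}$$

Then for each $\epsilon>0$ there is one sequence of codes that, for every RAS and every $[0:m]$-valued staircase $g$, achieves

$$R_t=(\rho_t(\varphi,g)-4m\epsilon)^+,\qquad R'_t=\rho'_t(\varphi,g)+2m\epsilon .$$

At time $t$, the dealer needs to know only $u_t$, $v_t$, $g_{t-1}$, and $g_t$.

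*Proof:* See Section IV. ∎

For an ordered source, (2) holds with $\varphi_k(j)=\Psi_k(Q_j)$ by the chain rule.

**Theorem 2 (Capacity Result).** Assume that either the source is single-crossing and the RAS is arbitrary, or the source is the key source and the RAS is a threshold RAS. Then $\mathcal C$ is the set of nonnegative tuples such that

$$R_t\le\rho_t(\psi,g),\qquad R'_t\ge\rho'_t(\psi,g),\qquad t\in[1:T],\tag{3}$$

for some $[0,1]$-valued staircase $g$ with $\psi_{K+1}(g_T(K+1))<\infty$.

*Proof:* See Section V. ∎

For unconstrained message rates, the best staircase is found by water-filling. Given demands $R_t\ge0$, define recursively

$$h_t\triangleq\min\Big\{h\in[0,1]:\sum_{k=v_t+1}^{u_t}\big[\psi_k(h)-\psi_k(g^*_{t-1}(k))\big]^+\ge R_t\Big\},\tag{4}$$

$$g^*_t(k)\triangleq\max\{h_s:s\le t,\ u_s<k\}.$$

**Theorem 3 (Water-Filling).** Under the assumptions of Theorem 2, the following hold.

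(a) $(R_t)\in\mathcal C_\infty$ if and only if the set in (4) is nonempty for every $t$.

(b) Every point of $\mathcal C$ with these secret rates has $\sum_{s\le t}R'_s\ge\sum_k\psi_k(g^*_t(k))$ for all $t$. If these bounds are finite, one point of $\mathcal C$ attains all of them.

(c) For every $\delta>0$, there is a sequence of strategies, depending only on the source and $\delta$, in which $(\mathbb A_t,\mathbb U_t,R_t)$ is first announced at time $t$, and which achieves secret rates at least $R_t-\delta$ whenever $(R_t)\in\mathcal C_\infty$.

*Proof:* See Section VI-A. ∎

For an AAS, $u_t$ is nonincreasing, so the terms $g^*_{t-1}(k)$ in (4) vanish and $\mathcal C_\infty$ is a box. For finite sources, its corner is the rate tuple of [6], with negative entries replaced by $0$. Revocation changes this picture. For a Gaussian source and two steps with $v_1<u_1\le v_2<u_2$, the optimal pairs are

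$$R_1=c_1(h),\qquad R_2=c_2(1)-c_2(h),\qquad c_t(h)\triangleq\frac12\log\frac{1-hp_{v_t}}{1-hp_{u_t}},\quad h\in[0,1].$$

If the same two access structures arrive in the opposite order, both obtain their full rates $c_t(1)$.

**Corollary 1.** Consider the key source, with rates measured in units of $H(X)$.

(a) For a threshold RAS with $v_t=u_t-1$, a nonnegative tuple lies in $\mathcal C_\infty$ if and only if $\sum_{t\in\mathcal I}R_t\le1$ for every set of times $\mathcal I$ along which $u_t$ strictly increases.

(b) Fix $d\in[1:L]$. Let $N_u$ be the expected number of rolls of a fair die with faces $1,\dots,d$ needed for the total to exceed $u-d$. The largest common rate that lies in $\mathcal C_\infty$ for every threshold RAS with $u_t-v_t=d$, of any length, is $d/N_L$. For $L=2d$, it equals $d(1+1/d)^{-d}$.

(c) Consider the AAS with $(v_1,u_1)=(L-1,L)$ and $(v_2,u_2)=(u-1,u)$, where $u\in[1:L-1]$. Let $R_1=0$, $R'_1=1$, and $R'_2=0$. Then $\mathcal C$ contains the point with $R_2=1/(L-u)$. If $M_1$ may not depend on $u$, then $R_2\le\frac1{(L-1)(L-u)}$ for some $u$.

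*Proof:* See Section VI-B. ∎

An AAS with gap $d$ supports rate $d$. So by (b), when $L=2d$, allowing such thresholds to rise and fall indefinitely costs a factor that increases to $e$ as $d\to\infty$.

Finally, single crossing is unnecessary for finite ordered sources when groups are only removed.

**Theorem 4 (Shrinking Access Structures).** Let the source be ordered, with $Y$ and $Z_K$ finite-valued. Suppose $u_1\le\dots\le u_T$, as holds when $\mathbb A_1\supseteq\dots\supseteq\mathbb A_T$. Put $\tau(k)\triangleq|\{s:u_s<k\}|$. Then $\mathcal C_\infty$ is the closure of the set of nonnegative tuples satisfying

$$R_t\le\sum_{k=v_t+1}^{u_t}I(Q_t;Z_k|Z_{k-1},Q_{\tau(k)}),\qquad t\in[1:T],$$

for some nested auxiliaries $Q_1,\dots,Q_T$.

*Proof:* See Section VI-C. ∎

## IV. Proof of Theorem 1

Notation: a quantity is *negligible* if it decays exponentially in $n$. A property of a joint distribution *nearly* holds if it holds after a negligible change in total variation distance.

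We use the following forms of Slepian–Wolf coding and privacy amplification.

**Lemma 1.** Let $(V^n,E^n)$ be i.i.d., with $V$ finite-valued. Let $G:\mathcal V^n\to\{0,1\}^b$ be a uniformly random map, independent of all other variables below.

(a) If $b\ge n(H(V|E)+\epsilon)$, then $V^n$ can be decoded from $(G,G(V^n),E^n)$ with negligible error probability.

(b) Let $D$ be nearly independent of $(V^n,E^n)$, and let $C$ be any variable with at most $2^c$ values. If $b\le(nH(V|E)-n\epsilon-c)^+$, then $G(V^n)$ is nearly uniform and independent of $(G,E^n,C,D)$.

*Proof:* Write $H=H(V|E)$, and call $(v^n,e^n)$ typical if $|-\frac1n\log p(v^n|e^n)-H|\le\epsilon/2$. Since $\mathbb E[1/p(V|E)]\le|\mathcal V|$, the Chernoff bound shows that atypical pairs have negligible probability.

For (a), each $e^n$ has at most $2^{n(H+\epsilon/2)}$ typical partners. Each wrong one falls in the announced bin with probability $2^{-b}$, so the union bound applies.

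For (b), assume $b>0$. At negligible cost, take $D$ exactly independent of $(V^n,E^n)$ and discard atypical pairs. Condition on $(E^n,D)$, and let $q(x)$ be the remaining mass of $\{C=x\}$. The part of this mass that falls in a given bin has mean $2^{-b}q(x)$ and variance at most $2^{-b}2^{-n(H-\epsilon/2)}q(x)$. The sum of the standard deviations over all bins and all $x$ is therefore at most

$$2^{(b-n(H-\epsilon/2))/2}\sum_x\sqrt{q(x)}\le2^{(b+c-n(H-\epsilon/2))/2}\le2^{-n\epsilon/4}.$$

This sum bounds the expected $\ell_1$ distance from uniformity. ∎

### A. Secret Sharing Strategy

Let $\Delta_k(j)\triangleq\varphi_k(j)-\varphi_k(j-1)\ge0$ and $e_j(k)\triangleq H(Q_j|Q_{j-1})-\sum_{r=1}^k\Delta_r(j)$. Then $e_j$ is nonincreasing, and (2) gives

$$H(Q_j|Q_{j-1},X_{\mathcal B})=e_j(\ell(\mathcal B)),\qquad H(Q_j|Q_{j-1},Y)=e_j(K+1).\tag{5}$$

For $j\in[1:m]$, define $\kappa_t(j)\in[0:K+1]$ by

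$$k\le\kappa_t(j)\iff g_t(k)<j,\qquad k\in[1:K+1].\tag{6}$$

It is nonincreasing in $t$, and $\kappa_0(j)=K+1$. Layer $j$ will be decodable at time $t$ from level $\kappa_t(j)$ upward.

Draw independent uniformly random maps $\Phi_j$ and $\Gamma_j$ from $\mathcal Q_j^n$ to binary strings of length $\lceil n(H(Q_m)+\epsilon)\rceil$. Put

$$b_0(j)\triangleq\lfloor n(e_j(K+1)-\epsilon)^+\rfloor,\qquad b_t(j)\triangleq\lceil n(e_j(\kappa_t(j))+\epsilon)\rceil\quad(t\ge1).$$

The dealer generates $Q_m^n$ from $Y^n$ letter by letter. Let $F$ consist of the first $b_0(j)$ bits of each $\Phi_j(Q_j^n)$. For now, assume that $\Omega\triangleq(\Phi,\Gamma,F)$ is public at no cost. Section IV-D removes this assumption.

*Encoding at time $t$:* The message $M_t$ consists of bits $b_{t-1}(j)+1,\dots,b_t(j)$ of each $\Phi_j(Q^n_j)$. Write $a\triangleq g_t(u_t+1)$ and $\rho_t\triangleq\rho_t(\varphi,g)$. The secret $S_t$ consists of the first $\lfloor n(\rho_t-4m\epsilon)^+\rfloor$ bits of $\Gamma_a(Q_a^n)$.

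An empty secret needs no analysis, so assume $\rho_t>4m\epsilon$. Then $v_t<u_t$ and $a\ge1$.

### B. Proof of Reliability

Let $\mathcal A\in\mathbb A_t$. For $j\le a$, (6) gives $\kappa_t(j)\le u_t\le\ell(\mathcal A)$. By (5),

$$b_t(j)\ge n\big(H(Q_j|Q_{j-1},X_{\mathcal A})+\epsilon\big).$$

By Lemma 1(a), the group recovers $Q_1^n,\dots,Q_a^n$ in turn, and hence $S_t$, with negligible error probability.

### C. Proof of Secrecy

Earlier messages may describe layers above $a$. The next lemma is used to show that these descriptions are almost harmless.

**Lemma 2.** Let $E$ be $Y$ or some $X_{\mathcal B}$, and let $r\in[0:m]$. For $j>r$, let $D_j$ be a prefix of $\Phi_j(Q_j^n)$ of length at most $n(H(Q_j|Q_{j-1},E)-\epsilon)^+$. Then $(D_{r+1},\dots,D_m,\Phi)$ is nearly independent of $(Q_r^n,E^n)$.

*Proof:* By Lemma 1(b) with $C$ constant, $D_j$ is nearly uniform and independent of $(Q^n_{j-1},E^n,\Phi)$. This triple determines $Q_r^n$ and $D_{r+1},\dots,D_{j-1}$. We can therefore replace $D_m,D_{m-1},\dots,D_{r+1}$ in turn by fresh uniform strings, at negligible total cost. ∎

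Fix $\mathcal U\in\mathbb U_t$ and put $i\triangleq g_t(v_t+1)$. We divide the public bits $(F,M^t)$ according to their layer.

- For $j\le i$, they are functions of $(Q_i^n,\Phi)$. We give $Q_i^n$ to $\mathcal U$.
- For $i<j\le a$, we place all $b_t(j)$ bits in a variable $C$.
- For $j>a$, we call the first $\lfloor n(e_j(\kappa_t(j))-\epsilon)^+\rfloor$ bits $D_j$. We place the remaining bits, at most $2n\epsilon+2$ of them, in $C$.

For $j>a$, (6) gives $\kappa_t(j)>u_t>\ell(\mathcal U)$. So (5) and Lemma 2 show that $D\triangleq(D_{a+1},\dots,D_m,\Phi)$ is nearly independent of $(Q_a^n,X^n_{\mathcal U})$. The number of bits in $C$ is

$$c\le n\sum_{j=i+1}^ae_j(\kappa_t(j))+2m(n\epsilon+1).$$

By (5), $H(Q_a|Q_i,X_{\mathcal U})\ge\sum_{j=i+1}^ae_j(v_t)$. For $i<j\le a$ we have $v_t<\kappa_t(j)\le u_t$, and exchanging the order of summation with (6) gives

$$\sum_{j=i+1}^a\big[e_j(v_t)-e_j(\kappa_t(j))\big]=\sum_{j=i+1}^a\ \sum_{k=v_t+1}^{\kappa_t(j)}\Delta_k(j)=\sum_{k=v_t+1}^{u_t}\ \sum_{j=g_t(k)+1}^a\Delta_k(j)=\rho_t .$$

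Hence $nH(Q_a|Q_i,X_{\mathcal U})-n\epsilon-c\ge n(\rho_t-4m\epsilon)$ for large $n$. Apply Lemma 1(b) with $V=Q_a$ and $E=(Q_i,X_{\mathcal U})$. The unused parts of $\Gamma$ are independent of everything else, so $S_t$ is nearly uniform and independent of $(\Omega,M^t,X^n_{\mathcal U})$.

### D. Fixing the Code

By Lemma 2 with $r=0$ and $E=Y$, the variable $\Omega$ is nearly independent of $Y^n$. Consider a second experiment in which $\Omega$ is drawn from its marginal law, independently of the source. The dealer then draws $Q_m^n$ from its original conditional law given $(Y^n,\Omega)$, chosen arbitrarily where undefined.

In both experiments, $X^n_{\mathcal L}-Y^n-(\Omega,Q^n_m)$ is a Markov chain. Their total variation distance therefore equals that between the two laws of $(Y^n,\Omega)$, which is negligible. So the conclusions of Sections IV-B and IV-C hold in the second experiment.

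Each error probability and each secrecy distance is an average over $\Omega$. Each is determined by $(u_t,v_t)$, the row $g_t$, and the group in question. The number of these quantities is thus bounded independently of $n$ and $T$, and one value of $\Omega$ makes all of them negligible. We fix this value as the code.

Let $\delta_n$ be a resulting secrecy distance. We can couple $S_t$ to a uniform $S'$, independent of $(M^t,X^n_{\mathcal U})$, with $\mathbb P[S'\ne S_t]=\delta_n$. With $H_b$ the binary entropy, Fano's inequality gives

$$\log|\mathcal S_t|-H(S_t|M^t,X^n_{\mathcal U})\le H(S'|S_t)\le H_b(\delta_n)+\delta_n\log|\mathcal S_t|\to0 .$$

This proves the secrecy and uniformity conditions of Definition 3.

### E. Achievable Rates

The secret rate is as claimed, and smaller rates are obtained by truncation. By (6), the limiting rate of $M_t$ is at most $2m\epsilon$ plus

$$\sum_j\big[e_j(\kappa_t(j))-e_j(\kappa_{t-1}(j))\big]=\sum_k\ \sum_{j=g_{t-1}(k)+1}^{g_t(k)}\Delta_k(j)=\rho'_t(\varphi,g).\qquad∎$$

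## V. Proof of Theorem 2

### A. Achievability

The zero staircase is trivial. Otherwise, let $x_1<\dots<x_m$ be the positive values of $g$, and couple the auxiliaries as a Markov chain $V_{x_1}-\dots-V_{x_m}-Y$. Quantize each of them to finitely many values, and let $Q_j$ list the first $j$ quantized variables.

For a single-crossing source, $I(V_{x_m};Y)=\sum_k\psi_k(x_m)$ is finite. As the quantizers are refined, $I(Q_j;Z_k)\to I(V_{x_j};Z_k)$, and hence $\varphi_k(j)=\Psi_k(Q_j)\to\psi_k(x_j)$. For the key source no quantization is needed, and (2) holds with $\varphi_k(j)=\psi_k(x_j)$.

Apply Theorem 1 to the staircase obtained by replacing each $x_j$ with $j$. Refining the quantizers and letting $\epsilon\to0$ shows that the tuples in (3) lie in $\mathcal C$.

**Remark 1.** The key source and the erasure source need no private randomness. Apply Theorem 1 to blocks of $m$ letters, with $Q_j$ equal to the first $j$ letters of the dealer's block. Then $\varphi_k(j)=m\psi_k(j/m)$, and the dealer is deterministic.

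### B. The Staircase of a Strategy

For an ordered source, generate $Z_K^n$ from $Y^n$ letter by letter and put $\mathbf Z_k\triangleq Z_k^n$. For the key source, let $\Pi$ be an independent uniform permutation of $\mathcal L$, and put

$$\mathbf Z_k\triangleq(\Pi,X^n_{\Pi(1)},\dots,X^n_{\Pi(k)}),\qquad\mathbf Z_{L+1}\triangleq\mathbf Z_L .$$

For a finite-valued $W$ produced by the dealer, define

$$J_k(W)\triangleq\tfrac1nI(W;\mathbf Z_k|\mathbf Z_{k-1}),\qquad\eta_k(W)\triangleq\max\{h\in[0,1]:\psi_k(h)\le J_k(W)\}.$$

Since $0\le J_k(W)\le\psi_k(1)$, we have $\psi_k(\eta_k(W))=J_k(W)$. Neither quantity decreases when further variables are appended to $W$.

**Lemma 3.** $\eta_k(W)$ is nondecreasing in $k$.

*Proof:* Consider first an ordered source. Let $\iota$ be an independent uniform index in $[1:n]$, and put

$$W_{(k)}\triangleq\big(W,\ \iota,\ (Z_{k,r})_{r<\iota},\ (Z_{k-1,r})_{r>\iota}\big).$$

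This is an auxiliary for the letter $Y_\iota$. The chain rule and the independence of the letters give

$$J_k(W)=I(W_{(k)};Z_{k,\iota}|Z_{k-1,\iota})=\Psi_k(W_{(k)}).\tag{7}$$

Moreover, $W_{(k)}$ is a function of $W_{(k+1)}$. For a single-crossing source, (1) now yields

$$J_{k+1}(W)=\Psi_{k+1}(W_{(k+1)})\ge\Psi_{k+1}(W_{(k)})\ge\psi_{k+1}(\eta_k(W)),$$

which means that $\eta_{k+1}(W)\ge\eta_k(W)$.

For the key source, $J_k(W)=H(X)-\frac1nH(X^n_{\Pi(k)}|W,\mathbf Z_{k-1})$ for $k\le L$. For $k<L$, the symmetry of $\Pi$ gives

$$H(X^n_{\Pi(k+1)}|W,\mathbf Z_k)\le H(X^n_{\Pi(k+1)}|W,\mathbf Z_{k-1})=H(X^n_{\Pi(k)}|W,\mathbf Z_{k-1}).$$

Finally, $\eta_{L+1}(W)=1$. ∎

### C. Converse

Take a sequence of strategies that achieves $(R_t,R'_t)_t$. Pass to a subsequence along which the limits

$$g_t(k)\triangleq\lim\eta_k(M^t),\qquad\tilde g_t(k)\triangleq\lim\eta_k(M^t,S_t)$$

exist for all $t\ge1$ and all $k$, and put $g_0\equiv0$. By Lemma 3, $g$ is a staircase and $\tilde g_t$ is nondecreasing.

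*Message rates:* The chain rule gives

$$\sum_{k=1}^{K+1}\big[J_k(M^t)-J_k(M^{t-1})\big]=\tfrac1nI(M_t;\mathbf Z_{K+1}|\mathbf Z_0,M^{t-1})\le\tfrac1n\log|\mathcal M_t| .$$

In the limit, $\psi_{K+1}(g_T(K+1))\le\sum_tR'_t<\infty$ and $R'_t\ge\rho'_t(\psi,g)$.

*Secret rates:* For an ordered source, data processing in both directions gives $H(S_t|M^t,\mathbf Z_{\ell(\mathcal B)})=H(S_t|M^t,X^n_{\mathcal B})$. For the key source, $H(S_t|M^t,\mathbf Z_k)$ is the average of $H(S_t|M^t,X^n_{\mathcal B})$ over all groups of size $k$. In either case, Definition 3 and Fano's inequality imply

$$\tfrac1nH(S_t|M^t,\mathbf Z_{v_t})\to R_t,\qquad\tfrac1nH(S_t|M^t,\mathbf Z_{u_t})\to0.\tag{8}$$

If $v_t\ge u_t$, this forces $R_t=0$. Otherwise,

$$R_t+o(1)=\tfrac1nI(S_t;\mathbf Z_{u_t}|\mathbf Z_{v_t},M^t)=\sum_{k=v_t+1}^{u_t}\big[J_k(M^t,S_t)-J_k(M^t)\big].\tag{9}$$

Just above level $u_t$, the secret adds nothing to the messages. Indeed, by (8),

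$$0\le J_{u_t+1}(M^t,S_t)-J_{u_t+1}(M^t)\le\tfrac1nH(S_t|M^t,\mathbf Z_{u_t})\to0 .$$

Hence $\tilde g_t(u_t+1)=g_t(u_t+1)$: either $\psi_{u_t+1}$ is strictly increasing, or it vanishes and both sides equal $1$. It follows that

$$\tilde g_t(k)\le g_t(u_t+1),\qquad k\le u_t.\tag{10}$$

The right side of (9) tends to $\sum_{k=v_t+1}^{u_t}[\psi_k(\tilde g_t(k))-\psi_k(g_t(k))]$. By (10), this is at most $\rho_t(\psi,g)$.

Thus every achievable tuple satisfies (3). The region in Theorem 2 is closed, because the staircases form a compact set, the $\psi_k$ are continuous, and (3) bounds $\psi_{K+1}(g_T(K+1))$ by $\sum_tR'_t$. So it contains $\mathcal C$. ∎

## VI. Proofs of the Remaining Results

### A. Proof of Theorem 3

By Theorem 2, $\mathcal C_\infty$ is the set of nonnegative tuples with $R_t\le\rho_t(\psi,g)$ for some $[0,1]$-valued staircase $g$. The finiteness condition can be dropped, since capping $g$ slightly below $1$ restores it and changes each $\rho_t$ arbitrarily little.

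Suppose that all $h_t$ exist. Then $g^*$ is a staircase. For $k\le u_t$, we have $g^*_t(k)=g^*_{t-1}(k)$ and $g^*_t(u_t+1)\ge\max(h_t,g^*_t(k))$. So (4) gives $\rho_t(\psi,g^*)\ge R_t$.

Conversely, let $g$ be any staircase with $\rho_t(\psi,g)\ge R_t$ for all $t$. We show by induction that $h_t$ exists and

$$g^*_t\le g_t.\tag{11}$$

If $g^*_{t-1}\le g_{t-1}$, then $g^*_{t-1}\le g_t$, so $h=g_t(u_t+1)$ belongs to the set in (4). Hence $h_t\le g_t(k)$ for all $k>u_t$, which gives (11). This proves (a).

For (b), summing the message constraints in (3) gives $\sum_{s\le t}R'_s\ge\sum_k\psi_k(g_t(k))$. The bounds follow from (11), and $g=g^*$ attains them.

For (c), construct $Q_1,\dots,Q_m$ as in Section V-A, with $x_j=j/(m+1)$. Apply Theorem 1 to the staircase $\lfloor mg^*_t(k)\rfloor$, whose row $t$ can be computed at time $t$. We have

$$\Big|\frac{\lfloor mg^*_t(k)\rfloor}{m+1}-g^*_t(k)\Big|\le\frac2m .$$

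The functions $\psi_1,\dots,\psi_K$ are uniformly continuous. Choosing $m$ large, then the quantizers fine, and then $\epsilon$ small makes the loss in each secret rate at most $\delta$. These choices do not depend on $T$, the RAS, or the demands. ∎

### B. Proof of Corollary 1

(a) If $R_t=0$, then $h_t=0$. If $R_t>0$, then (4) reads

$$h_t=R_t+\max\{h_s:s<t,\ u_s<u_t\},$$

provided that this is at most $1$. This number is the largest total demand along a strictly increasing subsequence ending at $t$. The claim follows from Theorem 3(a). For equal demands, the recursion is patience sorting [17].

(b) The sequence $N_u$ is nondecreasing, vanishes for $u<d$, and satisfies

$$N_u=1+\frac1d\sum_{r=1}^dN_{u-r},\qquad u\ge d.\tag{12}$$

If $R\le d/N_L$, put $g_t(k)=RN_{k-1}/d$ for all $t\ge1$. This is a $[0,1]$-valued staircase, and (12) gives $\rho_t(\psi,g)=R$ at every step with gap $d$.

Conversely, let $u_t$ run through $d,d+1,\dots,L$. By (12) and induction, (4) gives $h_t=RN_{u_t}/d$. So $RN_L/d\le1$ is necessary.

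Finally, $N_d=1$, and (12) gives $N_u=(1+1/d)N_{u-1}$ for $d<u\le2d$.

(c) When $u$ is known, take $g_1(k)=g_2(k)=1/(L-u)$ for $k>u$, and $0$ otherwise.

Now suppose that $M_1$ does not depend on $u$, and let $R_2^{(u)}$ be the rate achieved for $u$. Run the converse of Section V-C along a subsequence common to all $u$. It produces the same row $g_1$ for every $u$. Since $R'_2=0$, we have $g_2(k)=g_1(k)$ for $k\le L$. Therefore

$$\sum_{u=1}^{L-1}(L-u)R_2^{(u)}\le\sum_{u=1}^{L-1}(L-u)\big(g_1(u+1)-g_1(u)\big)\le\sum_{k=1}^Lg_1(k)\le1 .$$

One of the $L-1$ terms on the left is at most $1/(L-1)$. ∎

### C. Proof of Theorem 4

For $k\le u_t$ we have $\tau(k)<t$, so the summand in the theorem equals $\Psi_k(Q_t)-\Psi_k(Q_{\tau(k)})$. Achievability follows from Theorem 1 with $g_t(k)=\min(t,\tau(k))$, for which $g_t(u_t+1)=t$.

For the converse, note that (7)–(9) did not use single crossing. Define

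$$Q_t\triangleq\big(M^t,\ S^t,\ \iota,\ (Z_{u_t,r})_{r\ne\iota}\big).$$

These are nested auxiliaries for $Y_\iota$, because $u_t$ is nondecreasing.

Fix $k\le u_t$. The variable $(M^t,S_t)_{(k)}$ is a function of $Q_t$, so (7) gives $J_k(M^t,S_t)\le\Psi_k(Q_t)$.

Now let $s=\tau(k)$. If $s\ge1$, then $u_s\le k-1$, so $Q_s$ is a function of $(M^s,S^s)_{(k)}$. Also, $H(S^s|M^s,\mathbf Z_{k-1})=o(n)$ by (8). Hence

$$\Psi_k(Q_s)\le J_k(M^s,S^s)\le J_k(M^s)+o(1)\le J_k(M^t)+o(1).$$

If $s=0$, then $\Psi_k(Q_s)=0\le J_k(M^t)$. Substituting these bounds into (9) completes the proof. ∎

## VII. Concluding Remarks

We have determined the cost of revocation for single-crossing sources with arbitrary access structures, and for independent keys of equal rate with threshold structures. In both cases, one monotone function of the level summarizes the entire public history. With unconstrained message rates, a dealer who keeps this function as low as possible loses nothing by not knowing the future demands. With constrained message rates, it can pay to communicate early, and foresight can then matter.

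We do not know the capacity region for an arbitrary RAS when an ordered source is not single-crossing. Keys of unequal rates and vector-valued Gaussian observations at the dealer are also not covered by our results.

## Appendix: Proof of Proposition 1

We use natural logarithms in the calculations. For (a) and (c), let $\xi_\gamma\triangleq\gamma Y+B_\gamma$, where $B$ is an independent standard Brownian motion. After normalizing $Y$ to be standard in (a), each $X_{\mathcal B}$ has a sufficient statistic for $Y$ that is equivalent to $\xi_\gamma$ for some finite $\gamma\ge0$. Let $0=\gamma_0<\dots<\gamma_K$ be the values that occur, and put $\gamma_{K+1}\triangleq\infty$. The source is ordered with $Z_k=(\xi_{\gamma_1},\dots,\xi_{\gamma_k})$.

*(a) Gaussian sources.* Here $p_k=\gamma_k/(1+\gamma_k)$. Let $V_h$ be jointly Gaussian with $Y$, with squared correlation $h$. Then $I(V_h;Z_k)=-\frac12\ln(1-hp_k)$. This gives the stated $\psi_k$, which satisfy condition 1 of Definition 5.

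For any auxiliary $V$, let $\mu(\gamma)\triangleq\mathbb E[\mathrm{Var}(Y|\xi_\gamma,V)]$. By [16, Eq. (8) and Corollary 2], the first identity being applied conditionally on $V$,

$$I(Y;\xi_\gamma|V)=\frac12\int_0^\gamma\mu(s)\,ds,\qquad\mu'(\gamma)=-\mathbb E\big[\mathrm{Var}(Y|\xi_\gamma,V)^2\big]\quad(\gamma>0).$$

Consequently, for $k\le K$,

$$\Psi_k(V)=\frac12\int_{\gamma_{k-1}}^{\gamma_k}\Big[\frac1{1+\gamma}-\mu(\gamma)\Big]d\gamma.\tag{13}$$

For $k=K+1$, the left side is at least the right side, by data processing. For every $k$, direct integration shows that $\psi_k(h)$ equals the right side of (13) with $\mu$ replaced by

$$\mu_h(\gamma)\triangleq\frac{1-h}{1+\gamma(1-h)} .$$

Jensen's inequality gives $\mu'\le-\mu^2$. So $1/\mu(\gamma)-\gamma$, possibly infinite, is nondecreasing, whereas $1/\mu_h(\gamma)-\gamma$ is constant. If $\Psi_k(V)=\psi_k(h)$, then $\mu\le\mu_h$ at some point of $(\gamma_{k-1},\gamma_k)$, and hence at all later points. This proves (1).

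*(b) Erasure sources.* Let $\zeta$ be an independent uniform variable on $(0,1)$. Let $Z_k$ record, for each $r\in[1:k]$, the value $Y$ if $\zeta\le p_r$ and an erasure otherwise. This orders the source. For every auxiliary $V$ and every $k\in[1:K+1]$,

$$\Psi_k(V)=(p_k-p_{k-1})I(V;Y).$$

Let $V_h$ equal $Y$ with probability $h$ and be erased otherwise. Then $I(V_h;Y)=hH(Y)$. This gives the stated $\psi_k$, and (1) holds with equality.

*(c) A bit in Gaussian noise.* Let $V_h$ be $Y$ with its sign flipped with probability $(1-h)/2$. Put $\theta_\gamma\triangleq\mathbb E[Y|\xi_\gamma]=\tanh\xi_\gamma$, with limit $\theta_\infty=Y$. Let $\chi(x)\triangleq\ln2-H_b(\frac{1-x}2)$, so that $\chi''(x)=1/(1-x^2)$. Then $I(V_h;Z_k)=\mathbb E[\chi(h\theta_{\gamma_k})]$, which is continuous in $h\in[0,1]$.

In the filtration of $\xi$ we have $d\xi_\gamma=\theta_\gamma\,d\gamma+d\tilde B_\gamma$ for a Brownian motion $\tilde B$. Itô's formula gives $d\theta_\gamma=(1-\theta_\gamma^2)\,d\tilde B_\gamma$. Applying it again to $\chi(h\theta_\gamma)$, we obtain for $h<1$, in nats,

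$$\psi_k(h)=\frac12\int_{\gamma_{k-1}}^{\gamma_k}\mathbb E\Big[\frac{h^2(1-\theta_\gamma^2)^2}{1-h^2\theta_\gamma^2}\Big]d\gamma=\frac12\int_0^\infty\frac{h^2\,w_k(z)}{1-h^2\tanh^2z}\,dz,\tag{14}$$

where the density of $|\xi_\gamma|$ gives

$$w_k(z)\triangleq\frac2{\cosh^3z}\int_{\gamma_{k-1}}^{\gamma_k}\frac{e^{-z^2/(2\gamma)-\gamma/2}}{\sqrt{2\pi\gamma}}\,d\gamma .$$

In particular, each $\psi_k$ is strictly increasing.

Fix $k\le K$. After multiplication by $e^{z^2/(2\gamma_k)}$, the integral in $w_{k+1}$ increases in $z$ and the integral in $w_k$ decreases. So $w_{k+1}/w_k$ is increasing. By (14), the ratio $\psi'_{k+1}(h)/\psi'_k(h)$ is the mean of $w_{k+1}/w_k$ under the density proportional to $w_k(z)/(1-h^2\tanh^2z)^2$. Raising $h$ multiplies this density by an increasing function of $z$. Two increasing functions of one variable have nonnegative covariance, so the mean does not decrease. Hence $\psi_{k+1}\circ\psi_k^{-1}$ is convex.

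Finally, let $V$ be any auxiliary and put $\Theta\triangleq|\mathbb E[Y|V]|$. For every $r\in[1:K+1]$, we have $I(V;Z_r)=I(Y;Z_r)-I(Y;Z_r|V)$. By the sign symmetry of the channel, $I(Y;Z_r|V=v)$ depends on $v$ only through the value of $\Theta$, and $\Theta\equiv h$ when $V=V_h$. Thus $\Psi_r(V)=\mathbb E[\psi_r(\Theta)]$. If $\Psi_k(V)=\psi_k(h)$, Jensen's inequality gives

$$\Psi_{k+1}(V)=\mathbb E\big[(\psi_{k+1}\circ\psi_k^{-1})(\psi_k(\Theta))\big]\ge\psi_{k+1}(h),$$

which is (1). ∎
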